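# Old Labels Make Threshold-based Auto-labeling Exponentially Expensive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold-based auto-labeling (TBAL) labels a dataset in rounds. Each round trains a model on all human labels collected so far and accepts its most confident predictions. Vishwakarma et al. (2023) bounded the validation data this requires, and showed by example that a badly misspecified model class can label almost everything. We study the training data required in that regime. For linear classifiers in $\mathbb R^4$ and error tolerance $\epsilon_a$, we construct a distribution on which TBAL needs $2^{\Omega(1/\epsilon_a)}$ training labels to label half of the data. The bound holds for every query strategy, every tie-breaking rule and unlimited validation data. On the same distribution, TBAL labels almost everything from polynomially many labels if it discards its old training data. For general classes we determine the worst-case cost of keeping old labels. It is exponential in the number of rounds otherwise needed, and the bases of our upper and lower bounds differ by one.

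## 1 Introduction

Auto-labeling systems reduce annotation cost by letting a model label the points on which it is confident. Vishwakarma et al. (2023) gave the first analysis of the threshold-based version. They bounded its error in terms of the validation sample size, and found that order $1/\epsilon_a^2$ validation labels per round suffice for a fixed model class and a fixed per-round coverage.

They also observed that the model class need not contain a good classifier. Once one model has labeled a region, the next can specialize to what is left. In their experiments, linear models label nearly all of two concentric circles in this way.

Their coverage bound is stated in terms of the models and thresholds that a run happens to produce. It does not say how many training labels are needed to produce them. One would hope to strengthen it to a polynomial guarantee whenever fitting the remaining region yields a useful model, perhaps with the help of a better query strategy.

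> **Goal.** Determine how many training labels TBAL needs to reach a given coverage with a misspecified model class.

The answer depends on one detail of the algorithm. After each round, TBAL deletes the *validation* points that lie in the newly labeled region, but keeps the *training* points. These points go on influencing every later model.

**Our Contributions.**

- **Nearly matching general bounds** (Theorems 3.2 and 3.3). Suppose every model within $\gamma$ of optimal on the remaining region labels a fraction $p$ of it. For the coverage that $K$ such rounds guarantee, $(1+p/\gamma)^K$ training labels suffice, up to polynomial factors. In the worst case, every query strategy needs $(p/\gamma)^{K-1}$.
- **An exponential lower bound for linear classifiers** (Theorem 3.4). With the usual margin confidence in $\mathbb R^4$, coverage can be limited to order $\epsilon_a\log n$ after $n$ training labels, even if the query strategy knows all labels in advance.

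In both settings, training on the newest batch alone makes the cost polynomial. So training labels can cost exponentially more than validation labels, and the excess is caused by retaining labels that are all correct.

## 2 Threshold-Based Auto-Labeling Algorithm

### 2.1 Problem Setup

**Notation.** An instance consists of a distribution $P$ on $\mathcal X$, a labeling function $f^*:\mathcal X\to\{\pm1\}$, a hypothesis class $\mathcal H$ and a confidence function $g:\mathcal H\times\mathcal X\to[0,\infty)$. We do not assume $f^*\in\mathcal H$. For a region $S$, write
$$P_S=P(\cdot\mid S),\qquad \mathrm{err}_S(h)=P_S(h\ne f^*).$$

We treat the pool as unlimited and identify it with $P$, so queried points carry no mass. The *coverage* of a run is the mass of the auto-labeled points. Its *auto-labeling error* is the fraction of that mass labeled incorrectly.

### 2.2 Description of the algorithm

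The following is Algorithm 1 of Vishwakarma et al. (2023), with batch sizes allowed to vary. Start with $S_1=\mathcal X$ and $D_0=\emptyset$. In round $i=1,2,\dots$:

1. Obtain human labels for a nonempty batch $B_i$ of pool points in $S_i$. The *seed* $B_1$ consists of $n_s$ independent draws from $P$. A query strategy chooses the later batches.
2. Set $D_i=D_{i-1}\cup B_i$.
3. Let $\hat h_i\in\mathcal H$ be an empirical risk minimizer (ERM) on $D_i$ for the 0–1 loss.
4. Choose a threshold $t_i$. Give the label $\hat h_i(x)$ to every $x\in S_i$ with $g(\hat h_i,x)\ge t_i$. The other points of $S_i$ form $S_{i+1}$.

We call this *cumulative* TBAL. *Forgetful* TBAL replaces step 2 by $D_i=B_i$. *Uniform queries* are independent draws from $P_{S_i}$.

Our upper bounds use two threshold rules.

- The *ideal* rule labels the largest superlevel set of $g(\hat h_i,\cdot)$ in $S_i$, open or closed, whose conditional error is at most $\epsilon_a$. It represents unlimited validation data.
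- The *empirical* rule is Algorithm 2 of Vishwakarma et al. with their parameters $C_1=0$ and $n_0=1$. One validation sample is drawn from $P$, and round $i$ uses its points in $S_i$. The rule returns the smallest of their confidence values $t$ such that those with confidence at least $t$ have error rate at most $\epsilon_a$.

Our lower bounds apply to every cumulative run that meets the stated error requirement. The batches after the seed, the choice among ERMs and the thresholds may all depend on $P$ and $f^*$.

### 2.3 Comparison between keeping and discarding labels

*Well-specified classes.* If $f^*\in\mathcal H$, an ERM on $D_i$ makes no mistakes, so it is also an ERM on $B_i$. Old labels then do no harm. The cost studied here arises only under misspecification.

*Convex losses.* With a convex surrogate, one old point can do harm through its leverage. Put half of the pool at $x=1$ with label $+1$, and half at $x=1/R$ with label $-1$. Let $\ell$ be convex with $\ell'(0)<0$, and let $\lambda>0$. With $\nu_1$ and $\nu_2$ training points at the two locations, the objective
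$$\nu_1\ell(w)+\nu_2\ell(-w/R)+\lambda w^2$$
has derivative $\ell'(0)(\nu_1-\nu_2/R)$ at zero. The second half is therefore misclassified as long as $\nu_2<R\nu_1$.

*The 0–1 loss.* Here every point counts once, and a lower bound is less obvious. A query strategy can keep two hypotheses nearly tied and switch between them with two labels. A bound for all strategies must rule out every way of balancing the training set.

## 3 Theoretical Analysis

Vishwakarma et al. assume that each round labels at least a fraction $p_0$ of the remaining mass. To discuss training labels, we make this a property of the instance. Call $h$ *$\gamma$-optimal for $S$* if $\mathrm{err}_S(h)<\inf_{h'\in\mathcal H}\mathrm{err}_S(h')+\gamma$.

**Definition 3.1 (Peelable instance).** Let $p,\gamma\in(0,1)$. An instance is *$(p,\gamma)$-peelable* at tolerance $\epsilon_a$ if the following holds under the ideal rule. Whenever $\hat h_j$ is $\gamma$-optimal for $S_j$ for all $j\le i$, we have $P(S_{i+1})\le(1-p)P(S_i)$.

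**Theorem 3.2 (Training labels sufficient for coverage).** *Consider a $(p,\gamma)$-peelable instance whose class has VC dimension $d\ge1$. Let $K\ge1$ be an integer, $\delta\in(0,1/2)$, and $V=d+\log(K/\delta)$. With uniform queries, suitable batch sizes and the ideal rule, TBAL reaches coverage $1-(1-p)^K$ and error at most $\epsilon_a$ with probability at least $1-\delta$. The number of training labels is*
$$O\!\left(\frac{KV}{\gamma^2}\right)\ \text{ for forgetful TBAL},\qquad
O\!\left(\frac{K^3V}{\gamma^2}\Big(1+\frac p\gamma\Big)^K\right)\ \text{ for cumulative TBAL}.$$

**Discussion.** Suppose $Z$ training points lie in regions that are already labeled. About $Z/\gamma$ points from the remaining region suffice to outweigh them. The next round then labels a region containing a fraction $p$ of those points, which raises $Z$ to $(1+p/\gamma)Z$.

No query strategy can avoid this growth in general.

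**Theorem 3.3 (Lower bound).** *Let $p\in(0,1)$, let $m\ge2$ be an integer, and put $\gamma=p/m$. Let $0\le\epsilon_a<(1-p)/m$. There is a $(p,\gamma)$-peelable instance of VC dimension at most $7$ with the following property. With probability at least $1-(1-p)^{n_s}$ over the seed, for every $K\ge1$, each cumulative run that has error at most $\epsilon_a$ in every round and reaches coverage $1-(1-p)^K$ uses at least*
$$(p/\gamma)^{K-1}$$
*training labels.*

For these parameters, the worst-case growth per round lies between $p/\gamma$ and $1+p/\gamma$. With $m=2$, half coverage can require $2^{\Omega(1/p)}$ labels, even at a tolerance of $40\%$.

### 3.1 Linear Classifier Setting

The class and confidence function in Theorem 3.3 are designed for the proof. Our main result uses the pair that Vishwakarma et al. analyze: unit-norm homogeneous linear classifiers $h_w(x)=\mathrm{sign}\langle w,x\rangle$, with $g(h_w,x)=|\langle w,x\rangle|$.

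**Theorem 3.4 (Exponential separation in four dimensions).** *There is an absolute constant $C$ such that, for every sufficiently small $\epsilon_a>0$, some labeled distribution on the unit ball of $\mathbb R^4$ has both of the following properties for all $\delta\in(0,1/2)$.*

*(a) With probability at least $1-\delta$ over the seed, every cumulative run with $n$ training labels and overall auto-labeling error at most $2\epsilon_a$ has coverage at most*
$$C\epsilon_a\log_2(2n)+\frac{C\log(1/\delta)}{n_s}.$$

*(b) Run forgetful TBAL with uniform queries and the empirical rule, breaking ties among ERMs by the largest angular margin. With probability at least $1-\delta$, it reaches coverage $1-C\epsilon_a$ and error at most $2\epsilon_a$. It uses at most $C\epsilon_a^{-5}\log(1/(\epsilon_a\delta))$ labels, validation included.*

For fixed $\delta$ and any seed larger than a constant, cumulative TBAL thus needs $2^{\Omega(1/\epsilon_a)}$ labels to reach coverage $1/2$.

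The distribution has $\Theta(1/\epsilon_a)$ layers, which must be labeled in order. Each layer can be labeled only by models in one small neighborhood, and all those models misclassify two marked parts of the preceding layer. A competing model can repair both parts by giving up a single marked part of the current layer, and it can choose either one. To defeat both competitors, the training set must contain twice as many marked points in the current layer as in the preceding one.

**Scope of the Bounds.** These are worst-case results. The linear example has exponentially small margins, and its parameters take $\mathrm{poly}(1/\epsilon_a)$ bits to write down. We do not claim that the same growth occurs on well-conditioned or real data.

## 4 Related Works

The closest work is Vishwakarma et al. (2023), whose lower bound concerns validation data. Vishwakarma et al. (2024) improve coverage by optimizing the confidence function. Candès et al. (2025) certify the error of labels supplied by a given model. To our knowledge, no published result gives a superpolynomial lower bound on the training labels of TBAL, or separates its cumulative and forgetful forms.

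It is well known that the training distribution affects a misspecified fit (Shimodaira, 2000). Tifrea et al. (2023) show that margin-based querying can be worse than uniform querying, whereas our bounds cover all query strategies. Amin et al. (2026) prove limitations of repeated ERM when model-generated labels enter the training data. In our examples, every training label is correct. The convex example in Section 2.3 is a simple case of the sensitivity exploited by Long and Servedio (2010).

Retraining only on the remaining region is an old idea. It underlies Rivest's (1987) algorithm for decision lists and the halfspace learners of Blum et al. (1998) and Diakonikolas et al. (2019). The forgetful half of Theorem 3.2 is the standard argument for such methods.

Best responses to an accumulated history can also slow down exponentially in fictitious play (Shapley, 1964; Brandt et al., 2013). That phenomenon motivated our lower bounds. There the opponent follows a prescribed rule, while our query strategy is free to cooperate with the learner. Representing an equation by two opposing inequalities, as our linear example does, is familiar from maximum feasible subsystem problems (Amaldi and Kann, 1995).

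## 5 Conclusion and Future Work

The coverage guarantee of TBAL cannot be made polynomial in the training budget by improving the query strategy or the validation procedure. This is so even for linear classifiers in four dimensions, on data that the same classifiers label cheaply once old labels are dropped.

Three questions remain: the exact base between $p/\gamma$ and $1+p/\gamma$, the smallest dimension in which Theorem 3.4 holds, and whether it survives a polynomial margin assumption.

# Supplementary Material

Appendix A states the one external result we use and defines the linear example. Appendix B proves the theorems in order.

## A Definitions and Notation

### A.1 Basic Definitions

We write $\nu_i(A)$ for the number of points of $D_i$ in a set $A$. In a cumulative run, $\nu_i(A)$ is nondecreasing in $i$, and there are at most as many rounds as training labels. We set $\mathrm{sign}(0)=+1$. The *angular margin* of $w$ on $D$ is $\min_{x\in D}|\langle w,x\rangle|/(\|w\|\|x\|)$.

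**Uniform convergence** (Anthony and Bartlett, 1999, Chapter 4). There is an absolute constant $C_0$ with the following property. For a class of sets of VC dimension $d\ge1$, any i.i.d. sample of size at least $C_0\alpha^{-2}(d+\log(1/\delta))$ estimates the probabilities of all sets in the class within $\alpha$, with probability at least $1-\delta$.

### A.2 The Linear Example

Let $k=\lfloor1/(4000\epsilon_a)\rfloor$, which we assume large, and let $Q=2^k$. Define
$$\tau_s=Q^{-3(k+2-s)},\qquad \sigma_s=(-1)^s\qquad(1\le s\le k+1),$$
$$\Delta_s=Q^2\tau_s=\tau_{s+1}/Q,\qquad \eta_s=s\sigma_s(\tau_{s+1}+\Delta_s),\qquad \rho_s=\tau_1^{2(k+1-s)}\qquad(1\le s\le k).$$
Then $|\eta_s|\le2kQ^{-3}$ and $\rho_{s-1}=\tau_1^2\rho_s$.

*Layer* $s\in\{1,\dots,k\}$ is built from three vectors,
$$\xi_s^0=\big(s(s+1)+\eta_s,\ 1,\ 0,\ 0\big),\qquad \xi_s^\pm=\big(-s^2,\ 1,\ s,\ \pm1\big).$$
For each such $\xi$ and each $y\in\{\pm1\}$, the layer contains the *ray*
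$$\big\{R(\xi+y\tau_se_1):\ \rho_s\le R\le2\rho_s\big\},\qquad\text{with label }y,$$
where $e_1=(1,0,0,0)$. The $6k$ rays are disjoint and lie in the unit ball.

The two rays built from $\xi$ form the *needle* $\xi$. Its two points with the same $R$ form a *pair*, and they have opposite labels. We call $\xi_s^0$ a *central* needle and $\xi_s^\pm$ *side* needles.

On each ray $R$ is uniform. The rays have the following weights:

| Needle | Label $+1$ | Label $-1$ |
|---|---|---|
| $\xi_s^0$ | $10$ | $20$ |
| $\xi_s^+$ and $\xi_s^-$, each | $b_s=1+s/k$ | $b_s$ |

Each layer has weight between $34$ and $38$, so the total weight $W$ lies in $[34k,38k]$. The distribution $P$ is weight divided by $W$.

The two side rays of layer $s$ with label $\sigma_s$ are *marked*. We denote them by $M_s^+$ and $M_s^-$, and put $M_s=M_s^+\cup M_s^-$.

Write models as $w=(a,\theta,\kappa,\mu)$. Multiplying $w$ and the threshold by the same positive number changes nothing, so we need not keep $\|w\|=1$. We say that $w$ is *near layer $s$* if
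$$a>0\quad\text{and}\quad|\langle w,\xi\rangle|\le Q\tau_sa\ \text{ for all three needles $\xi$ of layer $s$.}$$

## B Proofs

### B.1 Proofs for the General Setup

**Proof of Theorem 3.2.** The ideal rule guarantees the error bound. For forgetful TBAL, take batches of size $O(V/\gamma^2)$. By uniform convergence and a union bound, the first $K$ models are all $\gamma$-optimal with probability at least $1-\delta$. Definition 3.1 then gives the coverage.

For cumulative TBAL, put
$$\gamma'=\frac{K\gamma}{K+1},\qquad \alpha=\frac{\gamma}{5(K+1)},\qquad n_*=\lceil C_0V/\alpha^2\rceil.$$
Let $n_i=|B_i|$, and define
$$\bar\nu_i=\sum_{j\le i}n_jP_{S_j},\qquad A_i=\bar\nu_i(S_i),\qquad Z_i=\bar\nu_i(\mathcal X\setminus S_i).$$
The quantity $Z_i$ does not depend on $n_i$. Choose $n_i$ as the least integer at least $n_*$ for which $Z_i\le\gamma'A_i$. This choice uses only the masses of earlier regions, and is made before $B_i$ is drawn.

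Apply uniform convergence to each batch, conditionally on the past. With probability at least $1-\delta$, each of the first $K$ batches $B_j$ estimates $\mathrm{err}_{S_j}$ within $\alpha$ throughout $\mathcal H$. The restriction of $\bar\nu_i$ to $S_i$ is $A_iP_{S_i}$. Hence, for every $h\in\mathcal H$,
$$A_i\big(\mathrm{err}_{S_i}(\hat h_i)-\mathrm{err}_{S_i}(h)\big)\le Z_i+2\alpha(A_i+Z_i)\le(\gamma'+4\alpha)A_i.$$
Since $\gamma'+4\alpha<\gamma$, each model is $\gamma$-optimal. So round $i$ labels a fraction $p_i\ge p$ of $S_i$, and the target coverage is first reached in some round $T\le K$.

We have $A_1=n_*$ and $Z_{i+1}=Z_i+p_iA_i$. Minimality of $n_{i+1}$ gives
$$A_{i+1}\le\max\{A_i+n_*,\ Z_{i+1}/\gamma'+1\}\le(1+p_i/\gamma')A_i+n_*.$$
Therefore $A_T\le Kn_*\prod_{i<T}(1+p_i/\gamma')$.

By the choice of $T$, we have $\prod_{i<T}(1-p_i)>(1-p)^K$. The ratio $\log(1+x/\gamma')/\log\frac1{1-x}$ decreases on $(0,1)$, because its numerator is concave, its denominator is convex, and both vanish at zero. It follows that
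$$\prod_{i<T}(1+p_i/\gamma')\le(1+p/\gamma')^K\le e\,(1+p/\gamma)^K.$$
The number of labels is $A_T+Z_T\le2A_T$. ∎

**Proof of Theorem 3.3.** Partition a nonatomic probability space into layers $L_1,L_2,\dots$ with $P(L_j)=p(1-p)^{j-1}$. Split each layer into $m$ cells of equal mass. Fix any $f^*$, and specify the hypotheses by where they err.

- $h_j$ errs on all of $L_{<j}$ and on cell $1$ of each layer after $L_j$. Its confidence is $1$ on $L_{\le j}$ and $0$ elsewhere.
- $h_{j,r}$, for $1\le r\le m$, errs on cell $r$ of each of $L_1,\dots,L_j$ and on cell $1$ of each later layer. Its confidence is constant.

On $q$ points there are at most $2q+1$ relevant choices of $j$. There are at most $q+2$ relevant choices of the type and of $r$. Since $17\cdot10<2^8$, the VC dimension is at most $7$.

Suppose the remaining region is $L_{\ge i}$. On it, $h_i$ has error $(1-p)/m$. Every $h_{j,r}$, and every $h_j$ with $j<i$, has error $1/m$. For $j>i$, the error of $h_j$ is
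$$1-(1-p)^{j-i}\Big(1-\frac{1-p}m\Big)\ge p+\frac{(1-p)^2}m\ge\frac1m.$$
Thus $h_i$ is the only $\gamma$-optimal model, and no model can label the whole region within tolerance.

The only other nonempty superlevel sets are $L_i\cup\dots\cup L_j$, belonging to $h_j$ with $j\ge i$. The error on this set is zero if $j=i$, and exceeds $1/2$ if $j>i$. So a round within tolerance either labels nothing, or uses $h_i$ and labels exactly $L_i$. In particular, the instance is $(p,\gamma)$-peelable.

Let $t(j)$ be the round that labels $L_j$. In that round $h_j$ is an ERM. Comparing it with $h_{j,r}$ gives
$$\nu_{t(j)}(L_{<j})\le\nu_{t(j)}(\text{cells $r$ of }L_1,\dots,L_j).$$
Summing over $r$, we obtain for $j\ge2$
$$\nu_{t(j)}(L_{\le j})\ge m\,\nu_{t(j)}(L_{\le j-1})\ge m\,\nu_{t(j-1)}(L_{\le j-1}).$$
The seed meets $L_1$ with probability $1-(1-p)^{n_s}$. In that case $\nu_{t(K)}(L_{\le K})\ge m^{K-1}$. ∎

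### B.2 Geometry of the Linear Example

A threshold *splits* a pair if exactly one of its two points has confidence at or above the threshold.

**Lemma B.1 (Pairs).** *Let $\xi$ be a needle of layer $s$, and fix $w$ and a threshold.*

*(i) If $a>0$ and $|\langle w,\xi\rangle|\ge(Q/3)\tau_sa$, both points of each pair get the same prediction, and at most a fraction $16/Q$ of the pairs are split.*

*(ii) If $a\le0$ and some point of a pair passes the threshold, then a misclassified point of that pair passes it.*

*Proof.* (i) The scores are $R(\langle w,\xi\rangle\pm\tau_sa)$. They have the same sign, and the ratio of the larger magnitude to the smaller is at most $1+8/Q$. The split values of $R$ therefore lie in an interval whose endpoints have at most this ratio. Its intersection with $[\rho_s,2\rho_s]$ has length at most $16\rho_s/Q$.

(ii) The two signed margins $y\langle w,x\rangle$ sum to $2R\tau_sa\le0$. So one of largest magnitude is negative, unless both vanish. If both vanish, the points have equal confidence and equal predictions, and one of them is misclassified. ∎

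Define
$$w_s=\big(1,\ -s(s+1)-\eta_s,\ 2s+1+\eta_s/s,\ 0\big).$$
Direct computation gives
$$\langle w_s,\xi_r^0\rangle=r(r+1)-s(s+1)+\eta_r-\eta_s,\qquad
\langle w_s,\xi_r^\pm\rangle=-(r-s)(r-s-1)+\frac{r-s}s\,\eta_s.\tag{1}$$
These values vanish on layer $s$. They equal $\sigma_s(\tau_{s+1}+\Delta_s)$ on $\xi_{s+1}^\pm$. On every other needle their magnitude lies between $3/2$ and $2k^2$.

**Lemma B.2 (Near models).** *Let $w$ be near layer $s$, scaled so that $a=1$.*

*(i) If $s<k$, then $\sigma_s\langle w,\xi_{s+1}^\pm\rangle\ge\tau_{s+1}+\Delta_s/2$. In particular, $w$ misclassifies all of $M_{s+1}$.*

*(ii) On every other needle $\xi$ outside layer $s$, the value $\langle w,\xi\rangle$ has magnitude at least $1$ and the sign of $\langle w_s,\xi\rangle$.*

*(iii) Confidences in layer $r$ are at most $6k^2\rho_r$. If $r\ne s$, every point of layer $r$ has higher confidence than every point of layers $1,\dots,r-1$.*

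*Proof.* Write $w-w_s=(0,\theta',\kappa',\mu')$. Nearness gives $|\theta'|\le Q\tau_s$ and $|\theta'+s\kappa'\pm\mu'|\le Q\tau_s$. Hence $|\mu'|\le Q\tau_s$ and $|\kappa'|\le2Q\tau_s$. For every needle $\xi$,
$$|\langle w-w_s,\xi\rangle|\le(2k+2)Q\tau_s\le\Delta_s/2.$$
Together with (1), this proves (ii), the inequality in (i), and the upper bound in (iii). In (i), the prediction on both side needles is $\sigma_s$, whereas the marked label is $\sigma_{s+1}=-\sigma_s$.

Finally, (i) and (ii) show that confidences in a layer $r\ne s$ are at least $\tau_1\rho_r$. This exceeds $6k^2\tau_1^2\rho_r=6k^2\rho_{r-1}$. ∎

**Lemma B.3 (Doubling).** *Let $s<k$. If a model near layer $s$ is an ERM on $D_i$, then $\nu_i(M_s)\ge2\nu_i(M_{s+1})$.*

*Proof.* For $\varsigma\in\{+,-\}$, consider the competitor
$$w^\varsigma=w_s-2\sigma_s\Delta_s\,(0,0,1,\varsigma s).$$
By (1), its inner products are as follows.

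| Needle $\xi$ | $\langle w^\varsigma,\xi\rangle$ | Misclassified rays |
|---|---|---|
| $\xi_s^0$ and $\xi_s^{-\varsigma}$ | $0$ | none |
| $\xi_s^{\varsigma}$ | $-4s\sigma_s\Delta_s$ | $M_s^\varsigma$ |
| $\xi_{s+1}^{\varsigma}$ | $\sigma_s(\tau_{s+1}-(4s+1)\Delta_s)$ | none |
| $\xi_{s+1}^{-\varsigma}$ | $\sigma_s(\tau_{s+1}-\Delta_s)$ | none |

On all other needles, the inner product differs from that of $w_s$ by at most $4k\Delta_s<1/2$. By Lemma B.2(ii), the competitor agrees there with the ERM.

The ERM misclassifies $M_{s+1}$, by Lemma B.2(i). Its optimality therefore requires $\nu_i(M_s^\varsigma)\ge\nu_i(M_{s+1})$. Add the inequalities for the two signs. ∎

**Lemma B.4 (The best model for the remaining layers).** *Let $s\ge2$, and restrict the weights to layers $1,\dots,s$. If $w$ misclassifies a ray of layer $s$, its correctly classified weight is at least $1/k$ less than that of $w_s$.*

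*Proof.* Say that $w$ *fits* a needle if it classifies both of its rays correctly. For a needle $\xi$ of layer $r$, this requires $a>0$ and $|\langle w,\xi\rangle|\le\tau_ra$. Whenever $a>0$, we scale to $a=1$.

A side needle of layer $r$ contributes $2b_r$ if fitted and at most $b_r$ otherwise. Put $b=2\sum_{r\le s}b_r$. By (1), the correctly classified weight of $w_s$ is
$$20s+10+b+2b_s.\tag{2}$$

Suppose $w$ fits $\xi_u^\varsigma$ and $\xi_v^\varsigma$, with $u<v\le s$. The function $f(r)=\theta+\varsigma\mu+\kappa r-r^2$ differs from $-(r-u)(r-v)$ by an affine function. That function has magnitude at most $\tau_k$ at $u$ and $v$. Hence
$$f(r)=-(r-u)(r-v)+O(k\tau_k)\qquad(0\le r\le k).\tag{3}$$
No third needle of sign $\varsigma$ is fitted. So any model fits at most four side needles, and the side needles contribute at most $b+8$.

*Case 1: $w$ does not fit $\xi_s^0$.* At most one central needle can be fitted. If none is, the central needles contribute at most $20s$. If $\xi_r^0$ is fitted with $r<s$, then $\langle w,\xi_s^0\rangle>1$. In that case $\xi_s^0$ contributes only $10$, and the central total is again at most $20s$. The whole is at most $20s+b+8$, which is below (2) by more than $2$.

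*Case 2: $w$ fits $\xi_s^0$.* The central needles contribute at most $20s+10$, and $\theta=-s(s+1)+o(1)$ as $k\to\infty$. Suppose two side needles of sign $\varsigma$ are fitted, as above. For every $r\le s$, (3) gives
$$\langle w,\xi_r^{-\varsigma}\rangle=f(r)-2f(0)+2\theta\le\frac{(v-u)^2}4+2uv-2s(s+1)+o(1)\le-2s+o(1).$$
The last step uses $(v-u)^2/4+2uv=(u+v)^2/4+uv\le2s^2$. So no needle of the opposite sign is fitted.

Thus $w$ fits at most two side needles. They are not the two of layer $s$, since $w$ errs on that layer. The side needles therefore contribute at most $b+b_s+b_{s-1}=b+2b_s-1/k$. ∎

### B.3 Lower Bound for Linear Classifiers

**Proof of Theorem 3.4(a).** We may assume $n\le2^{k/2}$, since otherwise the claimed bound exceeds $1$ for large $C$. The total mislabeled weight is at most
$$2\epsilon_aW\le76k\epsilon_a<1/50.\tag{4}$$

A round *opens* layer $s$ if its model is near layer $s$ and it labels some point of that layer. Let $o_s$ be the first such round, or $\infty$ if there is none. A pair is *touched* once either of its points has been auto-labeled. A touched pair is *clean* if the round that first touched it made no mistake on it.

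*Step 1: While layer $s$ is unopened, each round creates at most a fraction $16/Q$ of clean pairs in each of its needles.*

We use induction on the round. Every ray has weight at least $1$. By (4) and the induction hypothesis, the fraction of touched pairs in each needle of the layer is at most
$$1/50+16n/Q<1/10.\tag{5}$$

Consider a round that does not open the layer. If $a\le0$, it creates no clean pairs, by Lemma B.1(ii). If its model is near layer $s$, it labels nothing in that layer.

Otherwise, scale to $a=1$. Let $z$ be the largest of the three values $|\langle w,\xi\rangle|$ in the layer, so $z>Q\tau_s$. Suppose the threshold satisfies $t\le\rho_s(z-\tau_s)$. Then both points of every untouched pair of the maximizing needle receive the same label. By (5), this mislabels weight at least $9/10$, contradicting (4).

Hence $t>\rho_s(z-\tau_s)$. Any needle $\xi$ of the layer that loses a point has $2\rho_s(|\langle w,\xi\rangle|+\tau_s)\ge t$, and so
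$$|\langle w,\xi\rangle|>(z-3\tau_s)/2\ge(Q/3)\tau_s.$$
By Lemma B.1(i), only split pairs can become clean, and they form at most a fraction $16/Q$. This completes the induction.

*Step 2: Unopened layers contribute little coverage.*

Each needle weighs at most three times its lighter ray. So touched pairs that are not clean weigh at most three times the mislabeled weight. By Step 1, the layers that are never opened contribute coverage at most
$$6\epsilon_a+16n/Q\le7\epsilon_a.\tag{6}$$

*Step 3: Layers are opened in order.*

Suppose $o_s<\infty$ and $r>s$. By Lemma B.2(iii), all of layer $r$ has been labeled by the end of round $o_s$. By (5), this is impossible while layer $r$ is unopened. Hence $o_r\le o_s$. The opened layers are therefore $k,k-1,\dots,k-J+1$, for some $J\ge0$.

*Step 4: Few layers are opened.*

Let $J_0=\lceil19k\log(1/\delta)/n_s\rceil$. If $J_0>k$, the theorem is trivial. Otherwise, the marked rays of the top $J_0$ layers have probability at least $J_0/(19k)$. With probability at least $1-\delta$, the seed meets some $M_{s_0}$ with $s_0\ge k-J_0+1$.

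For each opened layer $s<s_0$, Lemma B.3 and Step 3 give
$$\nu_{o_s}(M_s)\ge2\nu_{o_s}(M_{s+1})\ge2\nu_{o_{s+1}}(M_{s+1}).$$
Thus $n\ge2^{J-J_0}$. With (6), the coverage is at most
$$\frac{38J}{34k}+7\epsilon_a\le\frac{2(J_0+\log_2n)}k+7\epsilon_a.$$
Since $1/k\le8000\epsilon_a$, this is the claimed bound. ∎

### B.4 Upper Bound for Linear Classifiers

**Proof of Theorem 3.4(b).** *Samples.* Consider the sets consisting of one interval, possibly empty, on each ray. This class has VC dimension $12k$. It contains every set that a round can label, and the mislabeled part of every such set.

Draw $n_v=O(k^4(k+\log(1/\delta)))$ validation points, and give each the weight $W/n_v$. With probability at least $1-\delta/2$, they estimate the weight of every set in the class within $\epsilon_a$. This single event covers the reuse of the validation sample across rounds.

Use training batches of size $O(k^4\log(k/\delta))$. With probability at least $1-\delta/2$, each of the first $k-1$ batches has two properties. It estimates every linear classifier's error on the current region within $1/(4kW)$. It also meets every ray whose remaining weight is at least $1/2$. Assume that all these events hold.

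*Invariant.* We show that, for $s=k,\dots,1$, the following holds after $k-s$ rounds:

- the layers above $s$ are fully labeled;
- layer $s$ has lost weight at most $1/(4k)$;
- the layers below $s$ are intact.

This holds initially. Suppose it holds for some $s\ge2$, and consider the next round.

*The model.* By Lemma B.4, a model that errs on layer $s$ is worse than $w_s$ by weight at least $3/(4k)$ on the current region. The batch estimates each error weight within $1/(4k)$. So every ERM classifies all of layer $s$ correctly, and is therefore near that layer. By Lemma B.2(ii), it agrees with $w_s$ on the lower layers. Hence $w_s$ is also an ERM.

The angular margin of $w_s$ is at least $\tau_1/(9k^4)$, so the same is true of the selected model $w$. Scale it to $a=1$, so that $\|w\|\ge1$. The batch meets all six rays of layer $s$, and angular margin is constant along a ray. Thus every point of layer $s$ has confidence at least
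$$\tau_1\rho_s/(9k^4)>6k^2\rho_{s-1}.$$
By Lemma B.2(iii), all of layer $s$ has higher confidence than all lower layers.

*The threshold.* Let $t$ be the largest confidence of a validation point in the lower layers. The lower-layer points with confidence exactly $t$ have true weight zero, and so have validation weight at most $\epsilon_a$. The remaining part of layer $s$ is classified correctly and has validation weight at least $33$. Thus $t$ is admissible for the empirical rule, and the round labels all that remains of layer $s$.

Let $U\ge33$ be the weight labeled in this round, and let $E$ be the weight mislabeled. The empirical rule and the validation event give
$$E\le\epsilon_a(U+\epsilon_a)+\epsilon_a\le2\epsilon_aU.\tag{7}$$

*The next layer.* Let $u$ be the weight that this round labels in the lower layers, so $U\le38+u$. Those layers were intact, and Lemma B.1(i) applies to each of their needles. Unsplit pairs that are labeled weigh at most $3E$. Split pairs weigh at most $16W/Q$. Hence
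$$u\le3E+16W/Q\le6\epsilon_a(38+u)+16W/Q.$$
Since $\epsilon_a\le1/(4000k)$ and $k$ is large, $u\le1/(4k)$. In particular, part of layer $s-1$ remains. By Lemma B.2(iii), the layers below it are untouched. This restores the invariant.

After $k-1$ rounds, the coverage is at least $1-38/W\ge1-2/k$. By (7), the error is at most $2\epsilon_a$. The total number of training and validation labels is $O(k^5\log(k/\delta))$. ∎
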